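# On the Factorial Decay of the Order in Sufficient Conditions for Near-Optimal Singular Stochastic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regular stochastic controls with a concave Hamiltonian and a convex terminal cost, an error $\varepsilon$ in the maximum principle is known to cost at most $C\varepsilon^{1/2}$. We determine what replaces the order $1/2$ for singular controls, measuring the error in the singular inequality relative to the size of the competing control. We consider $n$-dimensional linear systems with constant state and impulse matrices and constant nonnegative fuel prices. The diffusion and the running cost do not depend on the state, and the terminal cost is a smooth, Lipschitz, convex and coercive function of a linear output. The best order valid for all these problems is
$$\delta_n=e^{O(n)}/\sqrt{n!}\,.$$
In dimension $2N+1$ we construct a system with free fuel and arbitrary additive noise whose order is at most $1/N!$. Each of its $\varepsilon$-optimal controls uses expected fuel at least $c\,\varepsilon^{1-N!}$. The matching estimate rests on an error bound for trajectories of a linear system in a polyhedral cone. If the noise may depend linearly on the state, no positive order is valid, even in dimension two.

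## 1. Introduction

We study the controlled equation
$$dx_t=f(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dW_t+G\,d\eta_t,\qquad x_0=y\in\mathbb R^n,\tag{1.1}$$
where $u$ is a regular control and $\eta$ is a nondecreasing process. The cost and the value are
$$J(u,\eta)=\mathbb E\Big[h(x_T)+\int_0^T\ell(t,x_t,u_t)\,dt+\int_0^Tk\,d\eta_t\Big],\qquad V=\inf_{(u,\eta)}J(u,\eta).\tag{1.2}$$
We ask how large $J-V$ can be for a control that satisfies the maximum principle up to an error $\varepsilon$.

For regular controls, Zhou [22] gave an approximate version of Peng's maximum principle [19]. He proved that it implies $J-V\le C\varepsilon^{1/2}$ when the Hamiltonian is concave and $h$ is convex. Such sufficient conditions were later extended to other systems [9, 15], and [15] again obtains the order $1/2$. Exact maximum principles for singular controls go back to Cadenillas and Haussmann [6]; see also Li and Žitković [14].

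The closest work is that of Hafayed, Abbas and Veverka [8], who carry Zhou's theory over to (1.1)–(1.2). They allow any $k\ge0$, and they are motivated by problems without an optimal control. With $\Psi$ the adjoint process of $(u,\eta)$, their condition on the singular part is a lower bound on
$$\mathbb E\int_0^T(k+G^*\Psi_t)\,d(\xi-\eta)_t\tag{1.3}$$
for competing controls $\xi$. Their sufficiency theorem asserts the order $1/2$.

Two points in the arXiv version of [8] must be settled before one can ask for the best order. First, its sufficiency hypothesis (4.3) omits $G^*\Psi$. Every control satisfies that hypothesis when $k=0$, so the term has to be restored. Second, the lower bound on (1.3) cannot be uniform in $\xi$: in Example 2 below, no admissible control satisfies such a bound. We use the bound $-\varepsilon(1+\|\xi\|)$, where $\|\xi\|$ is the $L^2$ norm of the total fuel. This is the form that Ekeland's principle gives in the metric of [8]. Theorem 1 shows that near-optimal controls satisfy it, under a mild condition that holds in our examples.

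Our main result concerns the linear class (A1)–(A3) of Section 2. Let $\delta_n$ be the best order valid for that class in dimension $n$. We prove that, for $n\ge5$,
$$\frac1{8n^2\kappa_n}\le\delta_n\le\frac1{\lfloor (n-1)/2\rfloor!},\qquad \kappa_n:=\lfloor2^nn^{(n+1)/2}\rfloor+1.\tag{1.4}$$
Both sides are $e^{O(n)}/\sqrt{n!}$. In this class the order $1/2$ does hold when every component of $k$ is positive. With free fuel it fails in dimension seven, even under nondegenerate noise. Under the general assumptions of [8], it cannot be replaced by any positive order. To our knowledge, neither bound in (1.4) was known.

The proofs are related to error bounds in convex optimization. Chains of inequalities that lose a root at every link appear in Khachiyan's example (see [18]), in Sturm [21] and in Kollár [12]. We borrow this device and realize it with two chains of integrators, in which successive links take roots of order $2,3,\dots,N$. Explicit error bound exponents are known for linear matrix inequalities [21], for finite systems of convex polynomials [4, 1], and for polynomially parametrized systems [13]. For $m$ convex polynomials of degree $d$ in $n$ variables, the recent exponent of [1] is $d^{-\min(m,n)}$. Our constraints form a continuum and need not be polynomial. The exponent $n/2$ in (1.4) comes from a dimension count that uses the dynamics. Reachability under conic constraints is studied by duality in [20], and the order in the *necessary* condition for regular controls is studied in [16].

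Section 2 gives the assumptions. Section 3 contains the necessary condition and Section 4 the sufficient one. The examples are in Section 5.

## 2. Assumptions and statement of the problem

Let $W$ be a finite-dimensional Brownian motion and $(\mathcal F_t)$ its augmented filtration. Let $\mathbb A_1$ be a compact convex subset of a Euclidean space. If $\mathbb A_1$ is a point, we say that there is no regular control and write $J(\eta)$.

**Definition 1.** An admissible control is a pair $(u,\eta)\in\mathbb U_1\times\mathbb U_2$. Here $\mathbb U_1$ consists of the progressively measurable $\mathbb A_1$-valued processes. The set $\mathbb U_2$ consists of the adapted, left-continuous, componentwise nondecreasing $\mathbb R^m$-valued processes with $\eta_0=0$ and
$$\|\eta\|:=(\mathbb E|\eta_T|_1^2)^{1/2}<\infty,\qquad |\eta_T|_1=\sum_i\eta^i_T .$$

Integrals against $d\eta$ are taken over $[0,T)$. Positive constants $c,C$ depend only on the data of the problem. Except in Example 2 and Remark 2, we assume the following.

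**(A1)** $f=Ax+b(t,u)$, $\sigma=\sigma(t,u)$ and $\ell=\ell(t,u)$. The matrix $A$ is constant. The functions $b,\sigma,\ell$ are bounded, measurable, and Lipschitz in $u$ uniformly in $t$.

**(A2)** $h(x)=\phi(Dx)$, where the matrix $D$ has independent rows. The function $\phi$ is convex and $C^2$, has bounded first and second derivatives, and tends to $+\infty$ at infinity.

**(A3)** The matrix $G=(G_1,\dots,G_m)$ and the vector $k\in[0,\infty)^m$ are constant.

The Hamiltonian is $H(t,x,v,\psi,q)=-\langle\psi,f\rangle-\operatorname{tr}(q^*\sigma)-\ell$. The first adjoint pair solves $d\Psi_t=H_x\,dt+K_t\,dW_t$ with $\Psi_T=h_x(x_T)$, and $Q$ denotes Peng's second adjoint process. Put
$$L=\operatorname{range}D^*,\qquad g_i(t)=e^{(T-t)A}G_i,\qquad M_t=\mathbb E[h_x(x_T)\mid\mathcal F_t]=M_0+\int_0^tZ_s\,dW_s .$$
Then $M$ is a bounded continuous $L$-valued martingale, and
$$\Psi_t=e^{(T-t)A^*}M_t,\quad K_t=e^{(T-t)A^*}Z_t,\quad Q_t=e^{(T-t)A^*}\,\mathbb E[h_{xx}(x_T)\mid\mathcal F_t]\,e^{(T-t)A}.$$
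In particular, $Q$ is bounded. The switching process $p_t=k+G^*\Psi_t$ has components $k_i+\langle M_t,g_i(t)\rangle$. Up to a term independent of $v$, the $\mathcal H$-function of [22, 8] is
$$\mathcal H_t(v)=H(t,x_t,v,\Psi_t,K_t)-\tfrac12\operatorname{tr}\big[(\sigma(t,v)-\sigma(t,u_t))^*Q_t(\sigma(t,v)-\sigma(t,u_t))\big].$$

**Definition 2.** An admissible control $(u,\eta)$ is *$\varepsilon$-optimal* if $J(u,\eta)\le V+\varepsilon$. It is *$\varepsilon$-extremal* if, for all admissible $(v,\xi)$,
$$\mathbb E\int_0^T\mathcal H_t(u_t)\,dt\ge\mathbb E\int_0^T\mathcal H_t(v_t)\,dt-\varepsilon,\tag{2.1}$$
$$\mathbb E\int_0^Tp_t\,d(\xi-\eta)_t\ge-\varepsilon(1+\|\xi\|).\tag{2.2}$$

Since $\mathbb U_2$ is a cone, (2.2) is equivalent to
$$\mathbb E\int_0^Tp\,d\eta\le\varepsilon\qquad\text{and}\qquad\mathbb E\int_0^Tp\,d\xi\ge-\varepsilon\|\xi\|\quad\text{for all }\xi\in\mathbb U_2.\tag{2.3}$$
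Under (A1), the concavity hypothesis of [22, 8] reduces to
$$v\mapsto H(t,x_t,v,\Psi_t,K_t)\ \text{ is concave, }dt\otimes d\mathbb P\text{-a.e.}\tag{2.4}$$
Conditions (2.1) and (2.4) hold automatically when there is no regular control.

**Definition 3.** The number $\delta_n$ is the supremum of the $\delta\ge0$ with the following property. Every problem satisfying (A1)–(A3) in state dimension $n$ has a constant $C$ such that $J(u,\eta)-V\le C\varepsilon^\delta$ for all $\varepsilon\in(0,1]$ and all $\varepsilon$-extremal controls satisfying (2.4).

Write $Dx_T=X+S(\eta)$, where $S(\eta)=\sum_i\int_0^TDg_i\,d\eta^i$. The vector $X$ depends only on $u$ and is bounded in $L^2$ uniformly in $u$. We have
$$\|S(\xi)\|_{L^2}\le C\|\xi\|,\qquad \mathbb E\int_0^Tp\,d\xi=\mathbb E\big[\langle\phi'(X+S(\eta)),S(\xi)\rangle+\langle k,\xi_T\rangle\big],\tag{2.5}$$
the identity being a consequence of optional projection. Thus $\mathbb E\int p\,d\xi$ is the derivative of $J(u,\cdot)$ at $\eta$ in the direction $\xi$.

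We shall use the following principle, as well as the curve selection lemma stated in the Appendix.

**Lemma 1** (Ekeland [7]). *Let $F$ be continuous and bounded below on a complete metric space with metric $d$. For every point $\eta^0$ and every $\varepsilon>0$, there is a point $\eta$ such that $F(\eta)\le F(\eta^0)$ and $F(\xi)\ge F(\eta)-\varepsilon d(\xi,\eta)$ for all $\xi$.*

## 3. A necessary condition for the singular part

**Theorem 1.** *Assume (A1)–(A3), and suppose that $\langle z,\phi''(z)z\rangle$ is bounded, as it is for $\phi(z)=\sqrt{1+|z|^2}$. Then, for $0<\varepsilon\le1/2$, every $\varepsilon^2$-optimal control satisfies (2.2) with $C\varepsilon$ in place of $\varepsilon$.*

**Proof.** By (2.5) and Taylor's formula, for $\theta>0$,
$$-\varepsilon^2\le J(u,\eta+\theta\xi)-J(u,\eta)\le\theta\,\mathbb E\int p\,d\xi+C\theta^2\|\xi\|^2 .$$
For $\xi\ne0$, the choice $\theta=\varepsilon/\|\xi\|$ gives the second inequality of (2.3).

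Next let $j(\theta)=J(u,\theta\eta)$ and $z_\theta=X+\theta S(\eta)$. For $\theta\in[1/2,1]$,
$$j''(\theta)=\theta^{-2}\,\mathbb E\langle z_\theta-X,\phi''(z_\theta)(z_\theta-X)\rangle\le C(1+\mathbb E|X|^2).$$
Hence $-\varepsilon^2\le j(1-\varepsilon)-j(1)\le-\varepsilon\,\mathbb E\int p\,d\eta+C\varepsilon^2$. This gives the first inequality of (2.3). ∎

## 4. Sufficient near-optimality conditions

The factorial order comes from a deterministic error bound. For $I\subset\{1,\dots,m\}$, define the closed convex cone
$$\mathcal C=\{\psi\in L:\ \langle\psi,g_i(t)\rangle\ge0\text{ for all }i\in I,\ t\in[0,T]\}.$$

**Lemma 2.** *There is a constant $C$ with the following property. If $\psi\in L$, $|\psi|\le1$, $\lambda>0$ and*
$$\langle\psi,g_i(t)\rangle\ge-\lambda\quad\text{for all }i\in I,\ t\in[0,T],\tag{4.1}$$
*then $\operatorname{dist}(\psi,\operatorname{span}\mathcal C)\le C\lambda^{1/\kappa_n}$.*

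**Proof.** We decompose a supposed counterexample into scales. A Newton polygon argument shows that the exponents of consecutive scales have ratio at most $n$. A dimension count then limits the total contribution of the large ratios.

*Step 1: the scales.* Consider the set of $(\psi,\lambda)\in L\times(0,1]$ that satisfy $|\psi|\le1$, (4.1) and $\operatorname{dist}(\psi,\operatorname{span}\mathcal C)^{2\kappa_n}>\lambda^2$. It suffices to show that $\lambda$ is bounded away from zero on this set. Suppose it is not.

The set is bounded and subanalytic, because failure of (4.1) is described by a projection along $t\in[0,T]$. Proposition A1 gives an analytic curve $(\psi(a),\lambda(a))$ that lies in the set for small $a>0$ and has $\lambda(0)=0$. In particular $\psi(0)\in\mathcal C$.

Let $\omega$ be the order of vanishing of $\lambda(a)$ at $0$. Let $\psi^\perp(a)$ be the component of $\psi(a)$ orthogonal to $\operatorname{span}\mathcal C$. Its order $\alpha_1$ satisfies
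$$0<\kappa_n\alpha_1\le\omega.\tag{4.2}$$
Let $e_1$ be the normalized leading Taylor coefficient of $\psi^\perp$. Subtract the component along $e_1$ and repeat. This gives
$$\psi^\perp(a)=\sum_{j=1}^qf_j(a)e_j+O(a^\omega),\qquad 1\le q\le n.$$
Here the $e_j\in L$ are orthonormal and orthogonal to $\mathcal C$, each $f_j(a)/a^{\alpha_j}$ has a positive limit, and $\alpha_1<\dots<\alpha_q<\omega$. Put $\alpha_0=0$ and $\alpha_{q+1}=\omega$.

Choose $e_0$ in the relative interior of $\mathcal C$, scaled so that $e_0-\pi\in\mathcal C$ for all $\pi$ in the unit ball of $\operatorname{span}\mathcal C$. For a given $i\in I$, write $F_j(t)=\langle e_j,g_i(t)\rangle$ for $0\le j\le q$, and $F_{q+1}=1$. Then (4.1) implies, for small $a>0$,
$$F_0(t)+\sum_{j=1}^qf_j(a)F_j(t)+Ca^{\omega}F_{q+1}(t)\ge0\quad\text{on }[0,T].\tag{4.3}$$

*Step 2: dominant terms.* A *germ* consists of an index $i\in I$, a time $t_0$, and a side of $t_0$ within $[0,T]$. For a given germ, let $d_j$ be the order of vanishing of $F_j$ at $t_0$. For $j\le q$, this is the least $d$ such that $\langle e_j,A^dg_i(t_0)\rangle\ne0$. By the Cayley–Hamilton theorem, either $d_j\le n-1$, or $F_j\equiv0$ and $d_j=\infty$. Indices with $d_j=\infty$ are left out of the minima and convex combinations below.

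Call $j$ *positive* or *negative* according to the sign of $F_j$ near $t_0$ on the chosen side. Call $j$ *dominant* in a set of indices if, for some $\gamma>0$, it is the unique minimizer of $\alpha_l+\gamma d_l$ over that set. We prove two facts.

(a) *An index that is dominant in $\{0,\dots,q+1\}$ is positive.*

This follows by putting $|t-t_0|=a^\gamma$ in (4.3) and letting $a\downarrow0$.

(b) *For each $s\in\{1,\dots,q\}$, some germ has a negative index that is dominant in $\{0,\dots,s\}$.*

Suppose not. Fix a germ and a negative index $j\le s$. Since $j$ is not dominant, separation in the plane gives convex weights $\theta_l$, for $l\le s$ and $l\ne j$, such that
$$\sum\theta_ld_l\le d_j,\qquad\sum\theta_l\alpha_l\le\alpha_j .$$
The $\alpha_l$ are distinct and the square root is strictly concave and increasing. Therefore $\vartheta:=\sqrt{\alpha_j}-\sum\theta_l\sqrt{\alpha_l}$ is positive. For $a,\tau\in(0,1)$ it follows that
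$$a^{\sqrt{\alpha_j}}\tau^{d_j}\le a^\vartheta\max_{l\le s}a^{\sqrt{\alpha_l}}\tau^{d_l}.$$
So the maximum is attained at a positive index, and the terms with negative indices are negligible against it as $a\downarrow0$, uniformly in $\tau$.

Consequently $\sum_{l\le s}a^{\sqrt{\alpha_l}}F_l\ge0$ on a fixed one-sided neighbourhood of $t_0$, for all small $a$. For each $i$, finitely many such neighbourhoods cover $[0,T]$. Hence $\sum_{l\le s}a^{\sqrt{\alpha_l}}e_l\in\mathcal C$ for small $a>0$. This is impossible, because the vector is not orthogonal to $e_1$. This proves (b).

*Step 3: one gap.* Fix $s\in\{1,\dots,q\}$, and take a germ and an index $j\le s$ as in (b). Dominance implies
$$d_l>d_j\quad\text{for }l<j.\tag{4.4}$$
The values $\gamma>0$ for which $j$ is the unique minimizer in $\{0,\dots,s\}$ form an open interval. Its left endpoint $\gamma_0$ is either $0$ or $(\alpha_j-\alpha_l)/(d_l-d_j)$ for some $l<j$. Thus $\gamma_0\le\alpha_j$.

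For all $\gamma$ slightly larger than $\gamma_0$, the same index $j'$ is the unique minimizer in $\{0,\dots,q+1\}$. By (a), $j'\ne j$, and therefore $j'>s$. Using the dominance of $j'$ and letting $\gamma\downarrow\gamma_0$, we get, for all $l<j'$ with $d_l<\infty$,
$$d_l>d_{j'},\qquad\alpha_{j'}\le\alpha_l+\alpha_j(d_l-d_{j'}).\tag{4.5}$$
Taking $l=j$ gives
$$\alpha_j\le\alpha_s<\alpha_{s+1}\le\alpha_{j'}\le n\alpha_j.\tag{4.6}$$

*Step 4: counting the wide gaps.* For $w\in\mathbb R^n$, let $\operatorname{val}(w)=\alpha_l$, where $l\in\{0,\dots,q\}$ is the least index with $\langle e_l,w\rangle\ne0$. Put $\operatorname{val}(w)=\infty$ if there is no such index. Define
$$\Sigma_1=\{\operatorname{val}(w):\operatorname{val}(w)<2\operatorname{val}(Aw)\},\qquad\Sigma_2=\{\operatorname{val}(Aw):2\operatorname{val}(Aw)<\operatorname{val}(w)\}.$$
We claim that
$$|\Sigma_1|+|\Sigma_2|\le n.\tag{4.7}$$
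Give the linear form $\langle e_l,\cdot\rangle$ the weight $\alpha_l$, and the form $\langle e_l,A\,\cdot\rangle$ the weight $2\alpha_l$. List all these forms by increasing weight, breaking ties arbitrarily. If $w$ witnesses $\alpha_l\in\Sigma_1$, the first form that does not vanish at $w$ is $\langle e_l,\cdot\rangle$. If $w$ witnesses $\alpha_l\in\Sigma_2$, it is $\langle e_l,A\,\cdot\rangle$. Vectors whose first nonvanishing forms occupy different places in the list are linearly independent. This proves (4.7).

Call the gap $[\alpha_s,\alpha_{s+1}]$, where $1\le s\le q$, *wide* if $\alpha_{s+1}>2\alpha_s$. For a wide gap, take the germ and the indices $j,j'$ of Step 3, and put $w_d=A^dg_i(t_0)$. Note that $\operatorname{val}(w_d)=\alpha_l$ implies $d_l\le d$. We cover the gap in two ways.

First, suppose that $j'\le q$, and let $w=w_{d_{j'}}$. By (4.5), $\operatorname{val}(w)=\alpha_{j'}$. If $\operatorname{val}(Aw)=\alpha_l$ with $l<j'$, then $d_l\le d_{j'}+1$, so (4.5) gives $\alpha_l\ge\alpha_{j'}-\alpha_j>\alpha_{j'}/2$. Otherwise $\operatorname{val}(Aw)\ge\alpha_{j'}$. In both cases $\alpha_{j'}\in\Sigma_1$. If instead $j'=q+1$, then $\alpha_{j'}=\omega$. By (4.6), the gap therefore lies in $[\alpha/n,\alpha]$ for some $\alpha\in\Sigma_1\cup\{\omega\}$.

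Second, let $d=\min_{l\le s}d_l$, so that $0\le d_{j'}<d\le d_j$, and let $w=w_{d-1}$. Then $\operatorname{val}(w)\ge\alpha_{s+1}$, while $\operatorname{val}(Aw)=\alpha_l$ for some $l\le s$. Hence $\alpha_l\in\Sigma_2$. Moreover $d_l\le d_j$, so $l\ge j$ by (4.4). By (4.6), the gap therefore lies in $[\alpha,n\alpha]$ for some $\alpha\in\Sigma_2$.

Each covering interval has logarithmic length $\log n$. By (4.7), the total logarithmic length of the wide gaps is at most
$$\min(|\Sigma_1|+1,|\Sigma_2|)\log n\le\tfrac{n+1}2\log n.$$
The other gaps contribute at most $n\log2$. Thus $\omega/\alpha_1\le2^nn^{(n+1)/2}<\kappa_n$, which contradicts (4.2). ∎

To pass from vectors to adjoint processes we use conjugate duality, in the manner of Bismut [3]. Let $h^\star$ be the convex conjugate of $h$. We have $h^\star\ge-h(0)$. Since (A2) implies $\phi(z)\ge c|z|-C$, the function $h^\star$ is bounded near $0$ in $L$. Define
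$$\mathfrak h(t,\psi,z)=\min_{v\in\mathbb A_1}\big\{\langle\psi,e^{(T-t)A}b(t,v)\rangle+\operatorname{tr}(z^*e^{(T-t)A}\sigma(t,v))+\ell(t,v)\big\}.$$
This function is concave and uniformly Lipschitz in $(\psi,z)$. For any bounded $L$-valued martingale $M$ with $dM=Z\,dW$, put
$$J^\star(M)=\langle M_0,e^{TA}y\rangle+\mathbb E\int_0^T\mathfrak h(t,M_t,Z_t)\,dt-\mathbb Eh^\star(M_T).$$
The first two terms are Lipschitz functions of $M_T\in L^2$. Call $M$ *$\lambda$-feasible* if, almost surely,
$$k_i+\langle M_t,g_i(s)\rangle\ge-\lambda\quad\text{for all }i\text{ and all }0\le t\le s\le T.$$

**Lemma 3.** *Assume (A1)–(A3), and let $M$ be a bounded $L$-valued martingale.*

1. *If $k_i+\langle M_t,g_i(t)\rangle\ge0$ for all $i$ and $t$, then $J^\star(M)\le V$.*
2. *Let $(u,\eta)$ be $\varepsilon$-extremal, with $0<\varepsilon\le1$, and satisfy (2.4). If $M_T=h_x(x_T)$, then $J(u,\eta)\le J^\star(M)+C\sqrt\varepsilon$.*

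*Suppose in addition that $|M|\le\sup|h_x|$.*

3. *Stopping $M$ at a stopping time $\tau\le T$ decreases $J^\star$ by at most $C\,\mathbb P(\tau<T)^{1/2}$.*
4. *Let $B\subset[0,T]$ be a finite union of intervals, of total length $|B|$. Then $M$ can be replaced by an $L$-valued martingale that is constant on each interval of $B$, while $J^\star$ decreases by at most $C|B|^{1/2}$.*

*The operations in 3 and 4 preserve the bound on $|M|$ and preserve $\lambda$-feasibility.*

**Proof.** For any admissible control, $h(x_T)\ge\langle M_T,x_T\rangle-h^\star(M_T)$. Insert the variation of constants formula for $x_T$ and take expectations. This gives
$$J(u,\eta)\ge J^\star(M)+\Gamma+\sum_i\mathbb E\int_0^T\big(k_i+\langle M_t,g_i(t)\rangle\big)\,d\eta^i_t.\tag{4.8}$$
Here $\Gamma\ge0$ is the expected integral of the amount by which the expression defining $\mathfrak h$, evaluated at $v=u_t$, exceeds its minimum. This proves 1.

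If $M_T=h_x(x_T)$, then (4.8) is an equality. Moreover $\Gamma=\mathbb E\int[H(v_t)-H(u_t)]\,dt$, where $v$ is a progressively measurable maximizer of $H(t,x_t,\cdot,\Psi_t,K_t)$. Test (2.1) with $u+\sqrt\varepsilon(v-u)$. By (2.4), (A1) and the boundedness of $Q$, we get $\sqrt\varepsilon\,\Gamma-C\varepsilon\le\varepsilon$. Together with (2.3), this proves 2.

Assertion 3 follows from Jensen's inequality for $h^\star$ and from $\|M_T-M_\tau\|_{L^2}\le C\,\mathbb P(\tau<T)^{1/2}$.

For 4, let $\mathcal G$ be generated by the process $\int_0^\cdot\mathbf 1_{B^c}\,dW$. This process is independent of $\int_0^\cdot\mathbf 1_B\,dW$, so
$$M'_t:=\mathbb E[M_t\mid\mathcal G]=M_0+\int_0^t\mathbf 1_{B^c}(s)\,\mathbb E[Z_s\mid\mathcal G]\,dW_s$$
is an $(\mathcal F_t)$-martingale. Jensen's inequality for $\mathfrak h$ and $h^\star$ gives
$$J^\star(M')\ge J^\star(M)-C\,\mathbb E\int_B|Z_t|\,dt\ge J^\star(M)-C|B|^{1/2}.$$
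The last statement is immediate from the definitions. ∎

**Theorem 2.** *Assume (A1)–(A3). There is a constant $C$ such that, for $0<\varepsilon\le1$, every $\varepsilon$-extremal control satisfying (2.4) obeys*
$$J(u,\eta)\le V+C\varepsilon^{1/(8n^2\kappa_n)}.\tag{4.9}$$
*If all $k_i$ are positive, the exponent can be replaced by $1/2$.*

**Proof.** Start with $M_t=\mathbb E[h_x(x_T)\mid\mathcal F_t]$. Lemma 3(2) shows that $J(u,\eta)-V\le C$, so we may assume that $\varepsilon$ is small. We modify $M$ until Lemma 3(1) applies, keeping track of the loss in $J^\star$. Put
$$\lambda=\sqrt\varepsilon,\qquad\mu=\lambda^{1/\kappa_n},\qquad\rho=\mu^{1/(2n^2)}.$$

*Step 1: approximate feasibility.* Let
$$\tau=\inf\Big\{t:\ \min_i\min_{s\in[t,T]}\big(k_i+\langle M_t,g_i(s)\rangle\big)\le-\lambda\Big\}\wedge T.$$
On $\{\tau<T\}$, choose $\mathcal F_\tau$-measurably an index $i$ and a rational time $s\in[\tau,T)$ such that $k_i+\langle M_\tau,g_i(s)\rangle\le-\lambda/2$. Let $\xi$ be a unit impulse in coordinate $i$ at time $s$ on this event, and zero off it. Optional sampling and (2.3) give
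$$-\tfrac\lambda2\,\mathbb P(\tau<T)\ge\mathbb E\int p\,d\xi\ge-\varepsilon\,\mathbb P(\tau<T)^{1/2}.$$
Hence $\mathbb P(\tau<T)^{1/2}\le2\lambda$. In particular $\tau>0$, since $M_0$ is deterministic. Replace $M$ by the martingale stopped at $\tau$. By continuity it is $\lambda$-feasible, and the loss is at most $C\lambda$.

If all $k_i$ are positive, Lemma 3(1) applies to $(1-\lambda/\min_ik_i)M$. By convexity of $h^\star$, this scaling loses at most another $C\lambda$. This proves the last assertion.

*Step 2: contact times.* In general, let $I=\{i:k_i=0\}$, and let $\mathcal C$ be the corresponding cone. Fix a point $\bar\psi$ in its relative interior, and put
$$\bar p_i(s)=k_i+\langle\bar\psi,g_i(s)\rangle .$$
Take $\bar\psi$ so small that $\bar p_i\ge k_i/2$ for $i\notin I$, and that $h^\star$ is bounded near $\bar\psi$ in $L$. Because $\bar\psi$ is relatively interior,
$$|\langle\psi,g_i(s)\rangle|\le C|\psi|\,\bar p_i(s)\qquad(\psi\in\operatorname{span}\mathcal C,\ i\in I,\ s\in[0,T]).\tag{4.10}$$

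Each $\bar p_i$ either vanishes identically or has finitely many zeros in $[0,T]$, each of order at most $n-1$. In the second case, call $(i,r)$ a *contact of order $d$* if $\bar p_i$ has a zero of order $d$ at $r$. In the first case, declare $(i,T)$ to be a contact of order $n$. At every contact, $k_i=0$ and $\bar p_i(s)\le C|s-r|^d$. Define
$$L_t=\{\psi\in L:\ \langle\psi,g_i^{(j)}(r)\rangle=0\text{ for }0\le j<d,\text{ at every contact }(i,r)\text{ of order }d\text{ with }r\ge t\}.$$
These subspaces increase with $t$ and change only at contact times. By (4.10), they contain $\operatorname{span}\mathcal C$. Let $\Pi_t$ be the orthogonal projection of $L$ onto $L\cap L_t^\perp$.

Let $B$ be the set of times in $[0,T]$ at distance less than $\rho$ from a contact time. By Lemma 3(4), at a loss of $C\sqrt\rho$, we may assume that $M$ is constant on each interval of $B$.

*Step 3: $M_t$ is close to $L_t$.* Lemma 2, after rescaling, gives $\operatorname{dist}(M_0,\operatorname{span}\mathcal C)\le C\mu$. In particular $|\Pi_0M_0|\le C\mu$.

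Let $(i,r)$ be a contact of order $d$. For $t\le s$, the variable $\langle M_t,g_i(s)\rangle$ is at least $-\lambda$. Hence, by (4.10),
$$\mathbb E|\langle M_t,g_i(s)\rangle|\le\langle M_0,g_i(s)\rangle+2\lambda\le C(\mu+|s-r|^d).\tag{4.11}$$
Suppose that $t\notin B$ and $t\le r$. Then $t\le r-\rho\le r-\mu^{1/d}$, so (4.11) applies at the $d$ points $s=r-\mu^{1/d}j/d$, $0\le j<d$. At these points, the function $s\mapsto\langle M_t,g_i(s)\rangle$ differs by at most $C\mu$ from its Taylor polynomial of degree $d-1$ at $r$. Inverting a fixed Vandermonde matrix gives
$$\mathbb E|\langle M_t,g_i^{(j)}(r)\rangle|\le C\mu^{1-j/d}\le C\mu^{1/n}\qquad(0\le j<d).$$
Therefore
$$\mathbb E|\Pi_tM_t|\le C\rho^{2n}\qquad\text{for }t\in[0,T]\setminus B\text{ and for }t=0.\tag{4.12}$$

*Step 4: projection.* Define the martingale $Y_t=\Pi_0M_0+\int_0^t\Pi_s\,dM_s$. Since the spaces $L_t$ increase, $M_t-Y_t\in L_t$. The set $[0,T]\setminus B$ consists of a bounded number of closed intervals, and $\Pi_t$ is constant on each of them. So (4.12) gives $\mathbb E|Y_T|\le C\rho^{2n}$.

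Stop both $M$ and $Y$ when $|Y|$ first reaches $\rho^n$; note that $|Y_0|<\rho^n$ for small $\varepsilon$. By Doob's inequality this happens with probability at most $C\rho^n$, so the loss is at most $C\rho^{n/2}$. After stopping, $|Y|\le\rho^n$, and the uniformly bounded martingale $\widehat M=M-Y$ satisfies
$$\widehat M_t\in L_t,\qquad k_i+\langle\widehat M_t,g_i(t)\rangle\ge-C\rho^n.\tag{4.13}$$
It is also constant on each interval of $B$.

*Step 5: exact feasibility.* We claim that, for all $i$ and $t$,
$$k_i+\langle\widehat M_t,g_i(t)\rangle\ge-C\rho\,\bar p_i(t).\tag{4.14}$$
There are three cases.

If $\bar p_i\equiv0$, the function $s\mapsto\langle\widehat M_t,g_i(s)\rangle$ vanishes to order at least $n$ at $T$. It therefore vanishes identically, and both sides of (4.14) are zero.

If $\bar p_i\not\equiv0$ and $t$ is at distance at least $\rho$ from its zeros, then $\bar p_i(t)\ge c\rho^{n-1}$. So (4.13) gives (4.14).

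Finally, suppose that $\bar p_i\not\equiv0$ and $|t-r|<\rho$ for a contact $(i,r)$. On $[r-\rho,r+\rho]\cap[0,T]$, the process $\widehat M$ equals one vector $\psi=\widehat M_r\in L_r$. By the definition of $L_r$, the quotient $\langle\psi,g_i(s)\rangle/\bar p_i(s)$ extends analytically across $r$, and its Lipschitz constant near $r$ is at most $C|\psi|$. One of the points $r\pm\rho$ lies in $[0,T]$, and there the quotient is at least $-C\rho$ by the preceding case. So it is at least $-C\rho$ at $t$, with a larger $C$. This proves (4.14).

Let $\theta=C_1\rho$, with $C_1$ a large constant, and put $\widetilde M=(1-\theta)\widehat M+\theta\bar\psi$. By (4.14), Lemma 3(1) applies to $\widetilde M$. Moreover,
$$\widetilde M_T=(1-\theta)M_T+\theta\Big(\bar\psi-\frac{1-\theta}\theta Y_T\Big),\qquad\frac{|Y_T|}\theta\le\frac1{C_1}.$$
Since $h^\star$ is convex, bounded below, and bounded near $\bar\psi$ in $L$, we get $h^\star(\widetilde M_T)\le h^\star(M_T)+C\rho$. Also $|\widetilde M_T-M_T|\le C\rho$. So this last modification loses at most $C\rho$.

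Adding the losses gives $J(u,\eta)\le J^\star(\widetilde M)+C\sqrt\rho\le V+C\sqrt\rho$, which is (4.9). ∎

**Corollary 1.** *Assume (A1)–(A3), with no regular control. For every small $\varepsilon>0$, there is an $\varepsilon$-optimal control with $\|\eta\|\le C\varepsilon^{-8n^2\kappa_n}$.*

**Proof.** The space $\mathbb U_2$ is complete for $d(\xi,\eta)=(\mathbb E\sup_t|\xi_t-\eta_t|_1^2)^{1/2}$. Integration by parts shows that $J$ is continuous for this metric. Apply Lemma 1 to $F=J+\gamma\|\cdot\|$, with $\eta^0=0$ and parameter $\gamma\in(0,1/2]$. The resulting control satisfies $\gamma\|\eta\|\le J(0)-V$.

Compare $\eta$ with $(1-\theta)\eta$ and with $\eta+\theta\xi$, and let $\theta\downarrow0$. This gives $\mathbb E\int p\,d\eta\le0$ and $\mathbb E\int p\,d\xi\ge-2\gamma\|\xi\|$. So $\eta$ is $2\gamma$-extremal. Now take $\gamma=c\,\varepsilon^{8n^2\kappa_n}$ and apply Theorem 2. ∎

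## 5. Sharpness of the order

In both examples there is no regular control, and
$$T=1,\qquad k=0,\qquad\ell=0,\qquad\phi(z)=\sqrt{1+|z|^2}.$$
The cost has the form $J(\eta)=\mathbb E\phi(X+S(\eta))$, and (2.5) holds. Both examples satisfy hypotheses (H1)–(H4) of [8], with $h$ convex and $H$ affine in $x$. The next lemma lets us construct extremal controls from their terminal values.

**Lemma 4.** *Let $\bar S$ belong to the $L^1$ closure of $\{S(\eta):\eta\in\mathbb U_2\}$, and put $\Lambda=\phi'(X+\bar S)$. Suppose that, for some $\lambda>0$,*
$$\mathbb E\langle\Lambda,\bar S\rangle\le0,\qquad\mathbb E\langle\Lambda,S(\xi)\rangle\ge-\lambda\|\xi\|\quad\text{for all }\xi\in\mathbb U_2.$$
*Then there are $2\lambda$-extremal controls whose costs are arbitrarily close to $\mathbb E\phi(X+\bar S)$.*

**Proof.** Let $S(\eta^j)\to\bar S$ in $L^1$. The costs converge because $\phi$ is Lipschitz. The variables $\Lambda_j=\phi'(X+S(\eta^j))$ are uniformly bounded and converge to $\Lambda$ in probability. Hence $\Lambda_j\to\Lambda$ in $L^2$, and $\mathbb E\langle\Lambda_j,S(\eta^j)\rangle\to\mathbb E\langle\Lambda,\bar S\rangle$. By (2.5), the control $\eta^j$ satisfies (2.3) with $\varepsilon=2\lambda$ for all large $j$. ∎

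**Example 1** (two chains of integrators). Let $N\ge2$ and $n=2N+1$. Denote the standard basis of $\mathbb R^n$ by $\mathbf a_0,\dots,\mathbf a_N,\mathbf b_0,\dots,\mathbf b_{N-1}$. Define
$$A\mathbf a_0=0,\quad A\mathbf a_j=\mathbf a_{j-1}\ \ (j\ge1),\qquad A\mathbf b_{N-1}=0,\quad A\mathbf b_j=\mathbf b_{j+1}\ \ (j\le N-2).$$
The columns of $G$ are the vectors $\mathbf a_s\pm\mathbf b_0$, for $2\le s\le N$. Define $D:\mathbb R^n\to\mathbb R^N$ by
$$D^*z=z_0\mathbf a_0+\sum_{j=1}^{N-2}z_j\mathbf a_{j+2}+\sum_{j=1}^{N-1}z_j\mathbf b_j,\qquad z=(z_0,\dots,z_{N-1}).$$
Let $\sigma$ be any constant matrix, for instance zero or the identity. The problem is
$$dx_t=Ax_t\,dt+\sigma\,dW_t+G\,d\eta_t,\qquad x_0=\mathbf a_0+\mathbf b_{N-1},\qquad J(\eta)=\mathbb E\sqrt{1+|Dx_1|^2}.$$
It satisfies (A1)–(A3).

**Theorem 3.** *In Example 1 there is $c>0$ such that, for all small $\varepsilon>0$:*

1. *some $\varepsilon$-extremal control has $J(\eta)-V\ge c\,\varepsilon^{1/N!}$;*
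2. *every $\varepsilon$-optimal control has $\mathbb E|\eta_1|_1\ge c\,\varepsilon^{1-N!}$.*

**Proof.** Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb R^N$. Subscripts on vectors of $\mathbb R^N$ denote coordinates. With $\tau=1-t$, we have
$$\langle z,De^{\tau A}(\mathbf a_s\pm\mathbf b_0)\rangle=R_s(\tau)\pm P(\tau),$$
where
$$R_s(\tau)=z_0\frac{\tau^s}{s!}+\sum_{j=1}^{s-2}z_j\frac{\tau^{s-2-j}}{(s-2-j)!},\qquad P(\tau)=\sum_{j=1}^{N-1}z_j\frac{\tau^j}{j!}.$$

*Step 1: the value.* Suppose that $|P|\le R_s$ on some interval $(0,\tau_0)$, for all $s=2,\dots,N$. If $z_1=\dots=z_{s-2}=0$, then $R_s=z_0\tau^s/s!$, which forces $z_{s-1}=0$ and $z_0\ge0$. By induction on $s$, we get $z\in[0,\infty)\mathbf e_0$. Conversely, every point of this ray satisfies the inequalities.

Fix $t<1$. We have shown that the convex cone generated by the vectors $Dg_i(r)$, $r\in[t,1)$, has dual cone $[0,\infty)\mathbf e_0$. Its closure is therefore the half-space $\{z_0\ge0\}$, and by convexity the cone contains $\{z_0>0\}$.

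Consequently, any $\mathcal F_t$-measurable vector taking finitely many values in $\{z_0>0\}$ equals $S(\eta)$ for a control made of finitely many bounded impulses in $[t,1)$. Letting $t\uparrow1$, we see that the $L^2$ closure of $\{S(\eta)\}$ is $\{S\in L^2(\mathcal F_1):S_0\ge0\}$. Thus
$$V=\mathbb E\sqrt{1+(X_0^+)^2}.\tag{5.1}$$

*Step 2: an almost feasible vector.* Let $\Theta=2(3\cdot N!)^N$, and let $\beta>0$ be small. Put $z_0=1$ and $z_{N-1}=\beta$. For $s=N,N-1,\dots,2$, define successively
$$w_s=\Theta z_{s-1}^s,\qquad\text{and}\qquad z_{s-2}=w_s\ \text{ if }s\ge3 .$$
Put $\lambda=w_2$. Then $\lambda$ is a constant multiple of $\beta^{N!}$. Also $0<z_1\le\dots\le z_{N-1}=\beta$, and $z_j=O(\beta^2)$ for $1\le j\le N-2$. We claim that
$$0\le P(\tau)\le\frac{\tau^s}{s!}+w_s\qquad(0\le\tau\le1,\ 2\le s\le N).\tag{5.2}$$
To see this, split $P$ into three parts.

- The terms with $j\ge s$ sum to at most $N\beta\tau^s\le\tau^s/(3\cdot s!)$.
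- The term with $j=s-1$ is at most $\tau^s/(3\cdot s!)$ if $\tau\ge3\cdot s!\,z_{s-1}$. Otherwise it is at most $(3\cdot s!)^{s-1}z_{s-1}^s\le w_s/2$.
- The terms with $j\le s-2$ sum to at most $w_s(e^\tau-1)$. This is at most $w_s/2$ if $\tau\le1/3$. It is at most $\tau^s/(3\cdot s!)$ if $\tau\ge1/3$ and $\beta$ is small.

This proves (5.2). Its right side is at most $R_s$ for $s\ge3$, and equals $R_2+\lambda$ for $s=2$. Hence $R_s\pm P\ge-\lambda$ on $[0,1]$. For every $\xi\in\mathbb U_2$ we therefore have, pathwise,
$$\langle z,S(\xi)\rangle\ge-\lambda|\xi_1|_1,\qquad\langle\mathbf e_0,S(\xi)\rangle\ge0.\tag{5.3}$$

*Step 3: the controls.* The vector $X$ is Gaussian, possibly degenerate, with mean $\mathbf e_0+\mathbf e_{N-1}$. So the event $\Omega_0=\{|X-\mathbf e_0-\mathbf e_{N-1}|<1/2\}$ has positive probability. Define $\bar S$ by
$$X+\bar S=\frac{\langle X,z\rangle}{|z|^2}\,z\ \text{ on }\Omega_0,\qquad X+\bar S=X_0^+\mathbf e_0\ \text{ off }\Omega_0 .$$
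On $\Omega_0$ we have $X_0>1/2$ and $\bar S_0=\beta X_{N-1}+O(\beta^2)\ge\beta/4$. Off $\Omega_0$ we have $\bar S_0\ge0$. So $\bar S$ belongs to the closure found in Step 1, and (5.1) gives
$$\mathbb E\phi(X+\bar S)\ge V+c_0\beta\tag{5.4}$$
for a constant $c_0>0$.

The vector $\Lambda=\phi'(X+\bar S)$ is a multiple of $X+\bar S$, which is orthogonal to $\bar S$. Hence $\langle\Lambda,\bar S\rangle=0$. Moreover, $\Lambda$ equals $z$ or $\mathbf e_0$ times a random factor in $[0,1]$. So (5.3) gives
$$\mathbb E\langle\Lambda,S(\xi)\rangle\ge-\lambda\,\mathbb E|\xi_1|_1\ge-\lambda\|\xi\|.$$
Choose $\beta$ so that $2\lambda=\varepsilon$. Lemma 4 and (5.4) then prove assertion 1.

For assertion 2, the convexity of $\phi$ gives, for every control $\xi$ and every small $\beta$,
$$J(\xi)\ge\mathbb E\phi(X+\bar S)+\mathbb E\langle\Lambda,S(\xi)-\bar S\rangle\ge V+c_0\beta-\lambda\,\mathbb E|\xi_1|_1 .$$
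If $\xi$ is $\varepsilon$-optimal, take $\beta=2\varepsilon/c_0$. Then $\mathbb E|\xi_1|_1\ge\varepsilon/\lambda\ge c\,\varepsilon^{1-N!}$. ∎

**Corollary 2.** *The bounds (1.4) hold for $n\ge5$. In particular, $\delta_n=e^{O(n)}/\sqrt{n!}$.*

**Proof.** The lower bound is Theorem 2. The upper bound is Theorem 3 with $N=\lfloor(n-1)/2\rfloor$, after adding an idle coordinate if $n$ is even. By Stirling's formula, the logarithms of $8n^2\kappa_n$, $N!$ and $\sqrt{n!}$ are all $\frac n2\log n+O(n)$. ∎

The last example shows that Theorem 2 cannot be extended to state-dependent noise. It exploits an unbounded state-price density, a known cause of nonexistence in portfolio problems [11].

**Example 2.** Let $W$ be scalar, and consider
$$dx^1_t=x^2_t(dt+dW_t),\qquad dx^2_t=d\eta^1_t-d\eta^2_t,\qquad x_0=(1,0),\qquad J(\eta)=\mathbb E\sqrt{1+(x^1_1)^2}.$$
Here $X=1$ and $S(\xi)=\int_0^1(\xi^1_t-\xi^2_t)(dt+dW_t)$. For a square-integrable variable $\Lambda$, write $\Lambda_t=\mathbb E[\Lambda\mid\mathcal F_t]=\Lambda_0+\int_0^tZ\,dW$. Then
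$$\mathbb E[\Lambda S(\xi)]=\mathbb E\int_0^1(\xi^1_t-\xi^2_t)(\Lambda_t+Z_t)\,dt.\tag{5.5}$$
With $\Lambda=\phi'(x^1_1)$, the adjoint equation gives $\Psi^1_t=\Lambda_t$ and $\Psi^2_t=\mathbb E[\int_t^1(\Lambda_s+Z_s)\,ds\mid\mathcal F_t]$. Since $p=(\Psi^2,-\Psi^2)$, the relations (2.5) hold. The proof of Theorem 1 therefore applies to this example as well.

**Theorem 4.** *In Example 2, for every $\varepsilon\in(0,1)$, some $\varepsilon$-extremal control satisfies*
$$J(\eta)-V\ge\tfrac19\exp\big(-4\sqrt{\log(1/\varepsilon)}\big).$$
*Hence no estimate $J-V\le C\varepsilon^\delta$ with $\delta>0$ holds for all $\varepsilon$-extremal controls. Moreover, for every admissible $\eta$, the quantity (1.3) is unbounded below in $\xi$.*

**Proof.** Let $\mathcal E_t=e^{-W_t-t/2}$. The variables $S(\xi)$ form a linear space. Testing (5.5) with bounded step processes shows that $\Lambda\in L^2$ annihilates this space exactly when $Z_t=-\Lambda_t$, that is, when $\Lambda$ is a multiple of $\mathcal E_1$. The only bounded multiple is zero. By the Hahn–Banach theorem, the space is dense in $L^1(\mathcal F_1)$, and so $V=1$.

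Let $\log R=2\sqrt{\log(1/\varepsilon)}$ and $\tau=\inf\{t:\mathcal E_t=R\}\wedge1$. Then
$$\mathbb P(\tau<1)\le\mathbb P\Big(\max_{t\le1}(-W_t)\ge\log R\Big)\le e^{-(\log R)^2/2}=\varepsilon^2 .$$
Put
$$\Lambda=\frac{\mathcal E_\tau}{2R}\in(0,\tfrac12],\qquad\bar S=\frac\Lambda{\sqrt{1-\Lambda^2}}-1<0 .$$
Then $\Lambda=\phi'(1+\bar S)$ and $\mathbb E[\Lambda\bar S]\le0$. The process $\Lambda_t+Z_t$ equals $0$ before $\tau$ and $1/2$ after $\tau$. So (5.5) gives $|\mathbb E[\Lambda S(\xi)]|\le\frac\varepsilon2\|\xi\|$. Finally,
$$\mathbb E\phi(1+\bar S)=\mathbb E(1-\Lambda^2)^{-1/2}\ge1+\tfrac12(\mathbb E\Lambda)^2=1+\frac1{8R^2}.$$
Lemma 4 with $\lambda=\varepsilon/2$ proves the estimate.

Suppose now that (1.3) is bounded below for some $\eta$. Since the $S(\xi)$ form a linear space, the bounded variable $\phi'(x^1_1)$ annihilates it. Hence $x^1_1=0$ almost surely. This contradicts $\mathbb E[\mathcal E_1x^1_1]=1$, which follows from (5.5). ∎

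**Remark 1.** Theorem 2 does not cover running costs that depend on the state. Corollary 2 determines $\delta_n$ up to a factor exponential in $n$, and we do not determine its exact value.

**Remark 2.** Under the hypotheses of [8], which allow $h$ to be unbounded below, positive fuel prices do not restore the order $1/2$. In either example, add the coordinate $|\eta_t|_1$ to the state, subtract it from $h$, and take $k=(1,\dots,1)$. Both $J$ and $p$ are unchanged.

## Appendix

We use the following facts from subanalytic geometry; see [2, 10]. For the semialgebraic case see also [17], and for the general idea of reducing a degenerate convex system to the span of its feasible set see [5].

**Proposition A1.**

1. *A bounded subset of $\mathbb R^d$ defined by finitely many equations and inequalities between real-analytic functions on $\mathbb R^d$ is subanalytic. Linear projections of bounded subanalytic sets are subanalytic. So are finite unions, finite intersections and complements of subanalytic sets.*
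2. *(Curve selection.) If $\Sigma\subset\mathbb R^d$ is subanalytic and $z$ belongs to its closure, there is a real-analytic map $\gamma:(-1,1)\to\mathbb R^d$ with $\gamma(0)=z$ and $\gamma((0,1))\subset\Sigma$.*
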